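# TWO INSTANCES SUFFICE: A SIMPLER PROOF THAT PREDICTION LATENCY IS UNAVOIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scheduler that receives job-size predictions at time $\tau$ must either wait for them or start without them. The main theorem of *When Predictions Take Time* (Anonymous, 2027) states that, on $n$ jobs, every deterministic scheduler can be forced to exceed the optimal total completion time by $(n-1)\tau/2$. Its proof builds an instance from the scheduler's behavior and then estimates that instance's optimum by sorting and Chebyshev's sum inequality. We give a proof that needs neither step. We fix two instances in advance: the sizes $\tau,2\tau,\dots,n\tau$, and the same list reversed. Each of the $n-1$ ways to cut the list costs $\tau$ across the two instances, because the two sides of the cut share one machine. The same argument covers randomized schedulers against an oblivious adversary, which the original does not. An extension determines the exact worst-case loss on identical parallel machines.

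## 1 INTRODUCTION

On a single machine, running the shortest job first minimizes total completion time (Smith, 1956). A non-clairvoyant scheduler does not know which job that is (Motwani et al., 1994), and a learning-augmented scheduler asks a predictor (Purohit et al., 2018). Anonymous (2027) study predictors that need time $\tau$ to answer. Their framework for choosing a predictor charges $n\tau$ for this latency. Their central lower bound (their Theorem 2) justifies the charge: working during the wait cannot reduce the worst-case loss below $(n-1)\tau/2$, even if the predictions are perfect.

A small example suggests why. Let $\tau=1$, and tell the scheduler that the sizes are either $(1,2,3)$ or $(3,2,1)$. The optimum is 10 in both cases. The table shows the loss when the scheduler continues optimally from time 1.

| Use of the waiting time | Loss on $(1,2,3)$ | Loss on $(3,2,1)$ | Sum |
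|---|---|---|---|
| Run job 1 | 0 | 2 | 2 |
| Run job 2 | 1 | 1 | 2 |
| Run job 3 | 2 | 0 | 2 |

The choice of job moves loss from one instance to the other, but the sum stays at $(n-1)\tau$. This leads to our question:

*Does one list and its reversal account for the whole lower bound?*

**Related work.** The closest work, and the only proof of the theorem that we know, is that of Anonymous (2027). Their adversary records the service each job has received by time $\tau$ and makes the job slightly longer than that. This technique goes back to Motwani et al. (1994). Wei & Zhang (2020) and Benomar & Perchet (2026) use it for consistency–robustness tradeoffs. The latter also charge the $k$th completion for work spent on other jobs, an accounting that our proof shares. Randomized lower bounds on the competitive ratio use independent random sizes and delays between pairs of jobs (Motwani et al., 1994; Benomar & Perchet, 2024). Eliáš et al. (2024) study additive loss when the input comes from a known finite set of instances.

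The general devices we use are old. Comparing two indistinguishable inputs is a standard lower-bound method, averaging over fixed inputs is the easy direction of Yao's principle (Yao, 1977), and pairing a list with its reversal is the summation trick attributed to Gauss. What we add is a pair of instances and a matching of their completions that give the exact latency bound.

**Our contributions.** We prove the lower bound with the same constant, for every $n\ge2$ and $\tau>0$, without invoking any earlier result (Theorem 1). The bound for randomized schedulers against an oblivious adversary follows by taking expectations (Corollary 1). Separately, we show that the constant is exact and settle the parallel-machine case left open by Anonymous (2027) (Proposition 1).

## 2 MODEL AND PRELIMINARIES

**Problem definition.** An instance $I$ consists of jobs $1,\dots,n$ with positive sizes, all available at time 0. One machine performs at most one unit of work per unit of time. It may preempt, idle, or divide its capacity among jobs. The objective is the sum $\sum_j C_j$ of completion times, and $\mathrm{OPT}(I)$ is its minimum when the sizes are known from the start.

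**Scheduler interface.** A scheduler $\mathcal A$ knows $n$ and $\tau$. Before time $\tau$, it learns about sizes only by seeing whether jobs complete. At time $\tau$ it is told every size exactly. Its *loss* is
$$L_{\mathcal A}(I)=\sum_{j=1}^n C_j^{\mathcal A}-\mathrm{OPT}(I).$$
In the source paper, $\tau=\tau(\theta)$ depends on a predictor complexity $\theta$. The theorem holds $\theta$ fixed, so we omit it.

## 3 PREDICTION COST: THEORY

### 3.1 The $n\tau$ Cost from Two Instances

Idling until $\tau$ and then scheduling optimally loses exactly $n\tau$. For the lower bound, fix the two size vectors
$$I=(\tau,2\tau,\dots,n\tau),\qquad I'=(n\tau,\dots,2\tau,\tau).$$

**Theorem 1 (Two-instance lower bound).** *Let $n\ge2$ and $\tau>0$. Every deterministic scheduler $\mathcal A$ satisfies*
$$L_{\mathcal A}(I)+L_{\mathcal A}(I')\ge(n-1)\tau .$$
*Hence, on at least one of the two instances,*
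$$\sum_{j=1}^n C_j^{\mathcal A}\ge \mathrm{OPT}+\frac{n-1}{2}\,\tau .$$

*Proof.* On either instance, running the jobs shortest first puts the $k$th completion at $P_k=\tau+2\tau+\dots+k\tau$, and no schedule can finish $k$ jobs sooner. Let the $k$th completion under $\mathcal A$ occur at $P_k+d_k$ on $I$ and at $P_k+d'_k$ on $I'$. These delays are non-negative, and the two losses are at least $\sum_k d_k$ and $\sum_k d'_k$.

No job can finish before $\tau$, so $\mathcal A$ acts identically on both instances during $[0,\tau)$. For $1\le k<n$, let $x_k$ be the work it gives to jobs $1,\dots,k$ in this period, and $y_k$ the work it gives to the other $n-k$ jobs.

The sizes are at least $\tau$ apart, so at time $\tau$ jobs $1,\dots,k$ still have the least remaining work in $I$. Finishing any $k$ jobs therefore takes at least $P_k-x_k$ further time, which gives $d_k\ge\tau-x_k$. In $I'$ the other $n-k$ jobs are the shortest, so likewise $d'_{n-k}\ge\tau-y_k$. Since $x_k+y_k\le\tau$,
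$$d_k+d'_{n-k}\ge\tau .$$
Sum over $k=1,\dots,n-1$. □

The original proof chooses sizes that depend on the scheduler, so it must estimate an optimum that also depends on the scheduler. It perturbs the service amounts by $\varepsilon$, sorts them, writes the optimum as a weighted sum, bounds that sum by Chebyshev's inequality, and cancels the $\varepsilon$ terms. Here the sizes are fixed and the optimum is never evaluated. The estimate that replaces these steps is $x_k+y_k\le\tau$, the capacity of the machine. The constant also has a direct meaning: there are $n-1$ cuts, each costs $\tau$, and two instances share the total.

Two is the smallest possible number of fixed instances, since a scheduler can hard-code an optimal schedule for any single one. Fixing them in advance also handles randomization.

**Corollary 1 (Oblivious adversary).** *Every randomized scheduler has expected loss at least $(n-1)\tau/2$ on an instance drawn uniformly from $\{I,I'\}$, and hence on one of these two fixed instances.*

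*Proof.* Theorem 1 holds for each outcome of the scheduler's random choices. Take expectations and divide by two. □

**Adversary model.** The source theorem is phrased with an adversary that chooses the instance after observing only the service during $[0,\tau)$. Our proof supplies such an adversary. With $B=\sum_{k<n}(\tau-x_k)$, it shows that
$$L_{\mathcal A}(I)\ge B,\qquad L_{\mathcal A}(I')\ge(n-1)\tau-B.$$
The adversary picks $I$ if $B\ge(n-1)\tau/2$ and $I'$ otherwise. Both choices are consistent with everything the scheduler has seen. This recovers the source theorem in full, together with the source's remark that the bound holds on every run of a randomized scheduler against an adaptive adversary.

The theorem concerns additive loss. The original instances have a smaller optimum than ours when $\varepsilon$ is small, so they remain the better choice for bounding a competitive *ratio*.

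### 3.2 Tightness and Extensions

Nothing in this subsection is needed for Theorem 1. Consider $m$ identical machines, so that each job runs at rate at most 1 and the rates sum to at most $m$. Round Robin runs each of $N$ unfinished jobs at rate $\min\{1,m/N\}$. It loses nothing when $n\le m$. For larger $n$, the same sizes as above are hardest, with cyclic shifts taking the place of the reversal.

**Proposition 1 (Exact cost of latency).** *Let $n\ge m\ge1$, let $r=n\bmod m$, and put*
$$g(n)=\frac{n-m}{2}-\frac{r(m-r)}{2n}.$$
*On $m$ machines, every randomized scheduler has expected loss at least $g(n)\tau$ on some cyclic shift of $(\tau,2\tau,\dots,n\tau)$. Running Round Robin until $\tau$ and continuing optimally loses at most $g(n)\tau$ on every instance with $n$ jobs.*

The proof is in Appendix A. For $m=1$ we have $g(n)=(n-1)/2$, so the constant in Theorem 1 and Corollary 1 cannot be improved.

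## 4 CONCLUSION

The latency lower bound follows from one observation: the $k$ shortest jobs of an increasing list and the $n-k$ shortest jobs of its reversal are disjoint. No instance has to be tailored to the scheduler. Even a scheduler that may randomize, and lacks only one bit of information about the input, incurs the full worst-case loss in expectation. We have treated batch instances only, and online arrivals are not addressed.

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI system.

## A DEFERRED PROOFS

### A.1 Proof of Proposition 1

We use one classical result (McNaughton, 1959; Conway et al., 1967). On $m$ identical machines, with or without preemption, the minimum total completion time of a batch with sizes $q_1\ge\dots\ge q_n\ge0$ is
$$\Phi(q)=\sum_{i=1}^n\lceil i/m\rceil\,q_i .$$
For an unsorted vector, $\Phi$ denotes the value after sorting. Fractional rates do not lower this minimum, because McNaughton's wrap-around rule realizes them by preemption between consecutive completions.

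**The function $g$.** Let $W_k=\sum_{i=1}^k\lceil i/m\rceil$. Write $k=am+b$ with $0\le b<m$, and put $h(k)=b(m-b)$. Then $W_k=(a+1)(am+2b)/2$, so $2mW_k=k^2+mk+h(k)$. For $k\ge m$ this gives
$$g(k)=\frac{k-m}{2}-\frac{h(k)}{2k}=k-\frac{mW_k}{k}.$$
Since $h\ge0$ and $h(k+1)-h(k)=m-2b-1<m$, we have for $k\ge m$
$$\frac{h(k+1)}{k+1}-\frac{h(k)}{k}\le\frac{h(k+1)-h(k)}{k+1}<1 .$$
Thus $g$ increases from $g(m)=0$. Setting $g(k)=0$ for $0\le k<m$ makes $g$ non-decreasing on all non-negative integers.

**Lower bound.** Fix the scheduler's random choices. No job of any cyclic shift can finish before $\tau$, so job $j$ receives the same work $s_j$ during $[0,\tau)$ on all $n$ shifts. We have $0\le s_j\le\tau$ and $\sum_j s_j\le m\tau$.

Consider a shift $p$, and let $i(j)$ be the rank of job $j$, largest first. The sizes are at least $\tau$ apart, so the same ranking sorts $p-s$. Therefore
$$L_{\mathcal A}(p)\ge n\tau+\Phi(p-s)-\Phi(p)=n\tau-\sum_{j=1}^n\lceil i(j)/m\rceil\,s_j .$$
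Over the $n$ shifts, each job takes each rank once. The average loss is therefore at least $n\tau-(W_n/n)\,m\tau=g(n)\tau$. After taking expectations over the random choices, some shift has expected loss at least $g(n)\tau$.

**Upper bound.** Run Round Robin on any instance. Let $q(t)$ be the vector of remaining sizes and $N=N(t)$ the number of unfinished jobs. These jobs hold ranks $1,\dots,N$ and run at a common rate. So $\Phi(q(t))$ decreases at rate $mW_N/N$ if $N\ge m$, and at rate $N$ otherwise. In both cases the rate is $N-g(N)$. With an optimal continuation from time $\tau$, the total completion time is
$$\int_0^\tau N(t)\,dt+\Phi(q(\tau))=\Phi(q(0))+\int_0^\tau g(N(t))\,dt\le\mathrm{OPT}+g(n)\tau .\qquad\square$$
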